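\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Time Consistent Liquidation]{Time Consistent Liquidation for the Mean-Standard Deviation Problem --- A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayraktar, Zhang and Zhou proved that the mean-standard deviation stopping problem has an equilibrium liquidation strategy for every almost surely convergent Markov chain on a finite set of reals. We give a proof of about a dozen lines, which obtains the equilibrium as a Brouwer fixed point of one explicit map of a cube. It needs no set-valued map, convexity inequality, moment estimate or regularization. The argument extends to almost surely convergent chains on a countable set of reals whose maximal absolute value is square integrable. We then show that the finite-state theorem implies Brouwer's theorem by an elementary argument, so that in this sense no weaker fixed point theorem would suffice.
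\end{abstract}

\maketitle

\section{Introduction}

An agent holds an asset whose price is a Markov chain $X$ started at $x$. She has no deadline for selling it, and faces the problem
\begin{equation}\label{msd}
\sup_\tau\ \Big\{\E_x[X_\tau]-c\,(\V_x[X_\tau])^{1/2}\Big\},
\end{equation}
where $c>0$ measures her aversion to risk. Because the criterion is not linear in the law of $X_\tau$, she may later wish to abandon the rule that she prefers today. Following Strotz \cite{Strotz}, one therefore looks for an \emph{equilibrium}: a plan on which she cannot improve in any state, given that her future selves keep to it.

Bayraktar, Zhang and Zhou \cite{BZZ} study \eqref{msd} for almost surely convergent chains with finitely many states. They find examples with no equilibrium among Markov stopping times, pure or randomized. Their main result, \cite[Theorem 2.1]{BZZ}, says that an equilibrium does exist among \emph{liquidation strategies}, which sell the asset in fractions. The proof applies Fan's fixed point theorem \cite{Fan} to the set-valued best response map. Three lemmas verify its hypotheses. They give a convexity inequality for the standard deviation, pathwise continuity of the payoff, and, through four moment estimates, joint continuity of the criterion in the present and future strategies.

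We know of no other proof of this theorem, but there are existence results for neighboring problems. Christensen and Lindensj\"o \cite[Theorem 4.3]{CL} treat randomized stopping of finite absorbing chains by Kakutani's theorem, assuming that the best responses form intervals. For Markov decision processes with non-exponential discounting, \cite{BHWZ} applies Brouwer's theorem to an entropy-regularized problem and then lets the regularization vanish. The recent paper \cite{CW} carries that approach over to countable state spaces, using the Schauder--Tychonoff theorem.

In this paper we prove \cite[Theorem 2.1]{BZZ}, under its original hypotheses, without the best response map. In each state we add to the fraction sold the advantage of selling over waiting, and truncate the result to $[0,1]$. This adjustment is continuous by bounded convergence, and each of its fixed points is an exact equilibrium. The convexity lemma, the joint continuity lemma and the set-valued fixed point theorem all drop out.

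The ingredients are known, and the simplification lies in how they are combined. That the criterion is affine in the present action is observed in the proof of \cite[Proposition 2.3]{BZZ}, where it serves to compute equilibria after existence has been settled. That the payoff is a finite sum along almost every path is the idea of \cite[Lemma 2.3]{BZZ}. We derive both facts afresh. The truncated adjustment is the classical projection map for variational inequalities and complementarity problems; see \cite{HS,Eaves} and \cite[Remark 4.1]{GLPT}. Replacing best responses by a continuous adjustment goes back to Nash \cite{Nash}.

We add two results that the short proof does not depend on. Infinite state spaces are left for future work in \cite[Remark 2.4]{BZZ}. We obtain existence for almost surely convergent chains with countably many states, provided that $\E_x[\sup_nX_n^2]<\infty$ for all $x$. We also deduce Brouwer's theorem from the finite-state theorem with $c=1$, which explains why a fixed point theorem remains in the proof. The last step of this deduction is an argument of McLennan and Tourky \cite{MT}.

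Section~\ref{sec_MSD} contains the model, the short proof and the countable case. Section~\ref{sec_compare} compares the existence theorem with Brouwer's theorem, using an expansion that is checked in Appendix~\ref{A}. Appendix~\ref{B} recalls the classical counting proof of Brouwer's theorem, so that no fixed point theorem has to be taken on trust.

\section{Mean-Standard Deviation Problem}\label{sec_MSD}

Let $X=(X_n)_{n\ge0}$ be a time-homogeneous Markov chain with state space $\X\subset\mathbb R$, which is finite except in Section~\ref{sec_count}. A subscript $x$ in $\PP_x$, $\E_x$ and $\V_x$ means that $X_0=x$. Throughout, $c>0$ is a constant and, as in \cite{BZZ}, $X_n$ converges $\PP_x$-almost surely to a limit $X_\infty$ for every $x\in\X$.

\subsection{Equilibrium Liquidation Strategies}

A (time-homogeneous) liquidation strategy is a point $\eta$ of the cube $\cL:=[0,1]^{\X}$. At each visit to a state $y$ the agent sells the fraction $\eta(y)$ of what she still holds, and whatever is never sold is valued at $X_\infty$. If she holds one unit and uses $\eta$ from time $1$ on, then at time $n\ge1$ she sells the amount
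\[
w_n(\eta):=\eta(X_n)\prod_{k=1}^{n-1}(1-\eta(X_k))\ge0 .
\]
Note that $\sum_{n=1}^Nw_n(\eta)=1-\prod_{k=1}^N(1-\eta(X_k))\le1$. Her proceeds are the weighted average
\begin{equation}\label{Y}
Y_\eta:=\sum_{n\ge1}w_n(\eta)X_n+\Big(1-\sum_{n\ge1}w_n(\eta)\Big)X_\infty
=X_\infty+\sum_{n\ge1}w_n(\eta)(X_n-X_\infty).
\end{equation}
Write $\xi\otimes\eta$ for the plan that uses $\xi\in\cL$ at time $0$ and $\eta$ afterwards. Its payoff and its value are
\begin{align}
\theta^{\xi\otimes\eta}(X)&:=\xi(X_0)X_0+(1-\xi(X_0))Y_\eta,\label{payoff}\\
K_l(x,\xi\otimes\eta)&:=\E_x[\theta^{\xi\otimes\eta}(X)]-c\,(\V_x[\theta^{\xi\otimes\eta}(X)])^{1/2}.\notag
\end{align}

\begin{defn}[{\cite[Definition 2.6]{BZZ}}]
We call $\eta\in\cL$ an equilibrium liquidation strategy if $K_l(x,\xi\otimes\eta)\le K_l(x,\eta\otimes\eta)$ for all $x\in\X$ and all $\xi\in\cL$.
\end{defn}

\subsection{Existence of an Equilibrium Liquidation Strategy}

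We use Brouwer's theorem in the following form: \emph{every continuous map of $[0,1]^d$ into itself has a fixed point.}

\begin{thm}\label{main}
If $\X$ is finite and $X$ converges almost surely, then an equilibrium liquidation strategy exists.
\end{thm}

\begin{proof}
For $\eta\in\cL$ and $x\in\X$ put
\[
D_x(\eta):=x-\E_x[Y_\eta]+c\,(\V_x[Y_\eta])^{1/2},\qquad
(T\eta)(x):=\min\big\{1,\max\{0,\,\eta(x)+D_x(\eta)\}\big\}.
\]
A convergent sequence in a finite set is eventually constant. So along almost every path the last sum in \eqref{Y} has finitely many terms, and $Y_\eta$ is a polynomial in $\eta$. Being an average of states, $Y_\eta$ satisfies $|Y_\eta|\le\max_{y\in\X}|y|$. By bounded convergence its first two moments are continuous in $\eta$. Hence $T:\cL\to\cL$ is continuous, and by Brouwer's theorem it has a fixed point $\eta$. The equation $T\eta=\eta$ says that, for every $x$,
\begin{equation}\label{sign}
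\eta(x)=1\ \text{ if }D_x(\eta)>0,\qquad \eta(x)=0\ \text{ if }D_x(\eta)<0 .
\end{equation}
Under $\PP_x$ the payoff \eqref{payoff} has mean $\xi(x)x+(1-\xi(x))\E_x[Y_\eta]$ and standard deviation $(1-\xi(x))(\V_x[Y_\eta])^{1/2}$. Therefore
\begin{equation}\label{affine}
K_l(x,\xi\otimes\eta)=x-(1-\xi(x))D_x(\eta).
\end{equation}
By \eqref{sign}, the right side is maximized over $\xi(x)\in[0,1]$ at $\xi(x)=\eta(x)$.
\end{proof}

\begin{remark}\label{rem_char}
Identity \eqref{affine} holds for every $\eta\in\cL$. Hence every equilibrium satisfies \eqref{sign}, and the equilibria are exactly the fixed points of $T$.
\end{remark}

\begin{remark}
The same proof covers the mean-variance criterion of \cite[Section 3]{BZZ}. There the value of $\xi\otimes\eta$ at $x$ is the concave function $ax+(1-a)\E_x[Y_\eta]-c(1-a)^2\V_x[Y_\eta]$ of $a=\xi(x)$. Replace $D_x(\eta)$ by the derivative of this function at $a=\eta(x)$, namely $x-\E_x[Y_\eta]+2c(1-\eta(x))\V_x[Y_\eta]$. Then $T$ is still continuous, and \eqref{sign} is the first order condition for a maximum over $[0,1]$, which is sufficient by concavity.
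\end{remark}

\subsection{Countable State Spaces}\label{sec_count}

On an infinite state space a convergent chain need not be absorbed, and $X_\infty$ need not belong to $\X$. Uniform convergence of the series in \eqref{Y} takes the place of its finiteness.

\begin{thm}\label{countable}
Let $\X\subset\mathbb R$ be countable. Suppose that for every $x\in\X$ the chain converges $\PP_x$-almost surely and $\E_x[\sup_nX_n^2]<\infty$. Then an equilibrium liquidation strategy exists.
\end{thm}

\begin{proof}
Give $\cL$ the metrizable topology of pointwise convergence, and define $D_x$ and $T$ as before. Along a convergent path each $w_n$ is continuous on $\cL$, and
\[
\sup_{\eta\in\cL}\Big|\sum_{n>N}w_n(\eta)(X_n-X_\infty)\Big|\le\sup_{n>N}|X_n-X_\infty|\to0,\qquad N\to\infty .
\]
Thus $\eta\mapsto Y_\eta$ is almost surely continuous. Since $|Y_\eta|\le\sup_n|X_n|$, dominated convergence shows that each $D_x$ is continuous, and hence so is $T$.

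Let $\X_1\subset\X_2\subset\cdots$ be finite sets with union $\X$. Apply Brouwer's theorem to the coordinates in $\X_k$, with all other coordinates held at $0$. This gives $\eta_k\in\cL$ with $T\eta_k=\eta_k$ on $\X_k$. A diagonal subsequence converges pointwise to some $\eta\in\cL$, and $T\eta=\eta$ by continuity. Now \eqref{sign} and \eqref{affine} apply as before.
\end{proof}

\section{Comparison with Brouwer's Theorem}\label{sec_compare}

One might hope to remove Brouwer's theorem from the proof as well, by exploiting the special structure of stopping problems. The next result shows that any proof of Theorem~\ref{main} yields a proof of Brouwer's theorem in every dimension.

\begin{prop}\label{converse}
Brouwer's theorem follows from the case $c=1$ of Theorem~\ref{main} by elementary calculus and compactness.
\end{prop}

The link is a linear complementarity problem of the kind used for bimatrix games in \cite{LH}. Its solvability is classical. The point here is to derive it from Theorem~\ref{main} alone.

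\begin{lemma}\label{lcp}
Let $A=(a_{ij})$ be an $m\times m$ matrix with all $a_{ij}\ge1$. There is $u\in[0,1]^m$ such that $(Au)_i\ge1$ for all $i$, with equality whenever $u_i>0$.
\end{lemma}

\begin{proof}
Let $c=1$, $\kappa:=1/(4\max_i\sum_ja_{ij})$ and $0<\varepsilon<m^{-1/2}$. Consider the chain with absorbing states $0,1,2$ and further states $x_i:=i\varepsilon^2$ and $y_i:=1+i\varepsilon^2$, $1\le i\le m$. With $\delta_y$ the point mass at $y$, its transition laws are
\[
p(x_i,\cdot)=(1-\varepsilon)\frac{\delta_0+\delta_1}{2}+\varepsilon\mu_i,\qquad
p(y_i,\cdot)=(1-\varepsilon)\frac{\delta_1+\delta_2}{2}+\varepsilon\,\frac{\delta_{x_i}+5\delta_2}{6}.
\]
Here $\mu_i$ puts mass $2\kappa a_{ij}$ on each $y_j$, mass $\frac12-\kappa$ on $0$, and the remaining mass on $1$. The chain is absorbed almost surely. A Taylor expansion, carried out in Appendix~\ref{A}, gives
\begin{align}
D_{x_i}(\eta)&=\varepsilon\kappa\Big(\sum_ja_{ij}(1-\eta(y_j))^2-1\Big)+O(\varepsilon^2),\label{Dx}\\
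D_{y_i}(\eta)&=\frac{\varepsilon}{12}\Big((1+\eta(x_i))^2-2\Big)+O(\varepsilon^2),\label{Dy}
\end{align}
uniformly in $\eta$ as $\varepsilon\to0$.

Theorem~\ref{main} provides an equilibrium $\eta_\varepsilon$, which satisfies \eqref{sign} by Remark~\ref{rem_char}. Let $\varepsilon\to0$ along a sequence for which $(1-\eta_\varepsilon(y_j))^2$ tends to a limit $u_j$ for each $j$. Fix $i$. In both cases below, $\varepsilon$ is any sufficiently small member of this sequence.

\textbf{Case 1:} $(Au)_i<1$. By \eqref{Dx} and \eqref{sign}, $\eta_\varepsilon(x_i)=0$. Then \eqref{Dy} is negative, so $\eta_\varepsilon(y_i)=0$. Hence $u_i=1$ and $(Au)_i\ge a_{ii}\ge1$. This case therefore cannot occur.

\textbf{Case 2:} $(Au)_i>1$. By \eqref{Dx} and \eqref{sign}, $\eta_\varepsilon(x_i)=1$. Then \eqref{Dy} is positive, so $\eta_\varepsilon(y_i)=1$. Hence $u_i=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{converse}]
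We use the squared distance construction of \cite{MT}. Let $F:[0,1]^d\to[0,1]^d$ be continuous, with modulus of continuity $\omega$ for the Euclidean norm. Given $r>0$, choose points $z_1,\dots,z_m$ of the cube such that every point of the cube is within distance $r$ of one of them. Apply Lemma~\ref{lcp} with $a_{ij}:=1+|z_i-F(z_j)|^2$. Since $Au\ne0$, we have $u\neq0$ and may set
\[
\rho:=u\Big/\sum_ju_j,\qquad z:=\sum_j\rho_jF(z_j)\in[0,1]^d.
\]
Expanding the squares around $z$ gives
\[
(A\rho)_i=|z_i-z|^2+1+\sum_j\rho_j|F(z_j)-z|^2 .
\]
By the lemma, every $i$ with $\rho_i>0$ minimizes the left side. It therefore minimizes $|z_i-z|$, so that $|z_i-z|\le r$. Consequently
\[
|F(z)-z|\le\sum_j\rho_j|F(z)-F(z_j)|\le\omega(r).
\]
Letting $r\to0$, we see that the minimum of $|F(v)-v|$ over $v\in[0,1]^d$ is $0$.
\end{proof}

\appendix

\section{Computation details}\label{A}

We verify \eqref{Dx} and \eqref{Dy}. All states lie in $[0,2]$, and all implied constants depend only on $m$.

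Let $Z$ be a random variable with $|Z|\le2$, and let $W$ have the law $(1-\varepsilon)\frac{\delta_0+\delta_1}{2}+\varepsilon\,\mathrm{Law}(Z)$. Then
\[
\E[W]=\tfrac12+\varepsilon\big(\E[Z]-\tfrac12\big),\qquad
\E\big[(W-\tfrac12)^2\big]=\tfrac14+\varepsilon\,\E[Z^2-Z].
\]
Thus $\V[W]=\frac14+\varepsilon\,\E[Z^2-Z]+O(\varepsilon^2)$. Since $(\frac14+t)^{1/2}=\frac12+t+O(t^2)$, we obtain
\begin{equation}\label{taylor}
(\V[W])^{1/2}-\E[W]=\varepsilon\big(\E[(1-Z)^2]-\tfrac12\big)+O(\varepsilon^2).
\end{equation}

Write $R:=\theta^{\eta\otimes\eta}(X)$. By the Markov property, the law of $Y_\eta$ given $X_1=y$ is the law of $R$ under $\PP_y$. If $y$ is absorbing, then $R=y$ under $\PP_y$. From $y_j$, the chain moves to each of $1$ and $2$ with probability $\frac12+O(\varepsilon)$, and $R$ is then within $m\varepsilon^2$ of $1$ and of $2-\eta(y_j)$, respectively. From $x_i$, it moves to each of $0$ and $1$ with probability $\frac12+O(\varepsilon)$, and $R$ is then within $m\varepsilon^2$ of $0$ and of $1-\eta(x_i)$, respectively. Hence
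\[
\E_{y_j}[(1-R)^2]=\frac{(1-\eta(y_j))^2}{2}+O(\varepsilon),\qquad
\E_{x_i}[(2-R)^2]=\frac{4+(1+\eta(x_i))^2}{2}+O(\varepsilon).
\]

(1) When $X_0=x_i$, take $W=Y_\eta$. Then $Z$ is distributed as $R$ for the initial law $\mu_i$, so
\[
\E[(1-Z)^2]=\tfrac12-\kappa+\kappa\sum_ja_{ij}(1-\eta(y_j))^2+O(\varepsilon).
\]

(2) When $X_0=y_i$, take $W=Y_\eta-1$. Then $Z$ is distributed as $R-1$ for the initial law $(\delta_{x_i}+5\delta_2)/6$, so
\[
\E[(1-Z)^2]=\frac{4+(1+\eta(x_i))^2}{12}+O(\varepsilon).
\]

In both cases $D_{X_0}(\eta)=i\varepsilon^2+(\V[W])^{1/2}-\E[W]$. Substituting into \eqref{taylor} gives \eqref{Dx} and \eqref{Dy}.

\section{Brouwer's theorem for the cube}\label{B}

The following is Sperner's counting argument \cite{Sperner}, in a cubical form going back to Kuhn \cite{Kuhn}.

Let $F:[0,1]^d\to[0,1]^d$ be continuous. Label a point $v$ by the largest $i$ such that $v_i>0$ and $F_i(v)\le v_i$, and by $0$ if there is no such $i$. The face $\{v_i=0\}$ has no label $i$, and the face $\{v_i=1\}$ has no label $0$. At a point with label $0$ we have $F_i(v)\ge v_i$ for all $i$.

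Fix $N\ge1$. Cut $Q_k:=[0,1]^k\times\{0\}^{d-k}$ into cubes of side $1/N$, and cut each of them into $k!$ simplices according to the order of the local coordinates. This triangulation of $Q_k$ restricts to that of $Q_{k-1}$, and only the labels $0,\dots,k$ occur on $Q_k$. Let $n_k$ count the $k$-simplices of $Q_k$ whose vertices carry all of these labels. Clearly $n_0=1$.

For $k\ge1$, call a $(k-1)$-simplex in $Q_k$ a \emph{door} if its labels are $0,\dots,k-1$. A $k$-simplex has one door if it is counted by $n_k$, and zero or two doors otherwise. An interior door belongs to two $k$-simplices, and a boundary door to one. No door lies in a face $\{v_i=1\}$, or in a face $\{v_i=0\}$ with $i<k$. So the boundary doors are exactly the $n_{k-1}$ doors in $Q_{k-1}$. It follows that $n_k\equiv n_{k-1}\pmod 2$, and $n_d$ is odd.

Thus for each $N$ some simplex carries all the labels $0,\dots,d$. Along a subsequence these simplices shrink to a point $v$. By continuity, label $0$ gives $F_i(v)\ge v_i$ and label $i$ gives $F_i(v)\le v_i$, for every $i$. Hence $F(v)=v$.

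\begin{thebibliography}{99}

\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang, and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. \emph{Math. Oper. Res.}, 50, 2025. arXiv:2307.04227.

\bibitem{BZZ} E. Bayraktar, J. Zhang, and Z. Zhou. Time consistent stopping for the mean-standard deviation problem --- the discrete time case. \emph{SIAM J. Financial Math.}, 10:667--697, 2019. Numbering follows arXiv:1802.08358.

\bibitem{CW} F. Cao and Z. Wang. Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811, 2026.

\bibitem{CL} S. Christensen and K. Lindensj\"o. Time-inconsistent stopping, myopic adjustment and equilibrium stability: with a mean-variance application. \emph{Banach Center Publ.}, 122:53--76, 2020. Numbering follows arXiv:1909.11921.

\bibitem{Eaves} B. C. Eaves. On the basic theorem of complementarity. \emph{Math. Programming}, 1:68--75, 1971.

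\bibitem{Fan} K. Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 38:121--126, 1952.

\bibitem{GLPT} P. Gourdel, C. Le Van, N.-S. Pham, and C. Tran Viet. Hartman-Stampacchia theorem, Gale-Nikaido-Debreu lemma, and Brouwer and Kakutani fixed-point theorems. arXiv:2604.05603, 2026.

\bibitem{HS} P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.}, 115:271--310, 1966.

\bibitem{Kuhn} H. W. Kuhn. Some combinatorial lemmas in topology. \emph{IBM J. Res. Develop.}, 4:518--524, 1960.

\bibitem{LH} C. E. Lemke and J. T. Howson, Jr. Equilibrium points of bimatrix games. \emph{J. Soc. Indust. Appl. Math.}, 12:413--423, 1964.

\bibitem{MT} A. McLennan and R. Tourky. From imitation games to Kakutani. Working paper, 2005.

\bibitem{Nash} J. Nash. Non-cooperative games. \emph{Ann. of Math. (2)}, 54:286--295, 1951.

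\bibitem{Sperner} E. Sperner. Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes. \emph{Abh. Math. Sem. Univ. Hamburg}, 6:265--272, 1928.

\bibitem{Strotz} R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.}, 23:165--180, 1955.

\end{thebibliography}

\end{document}
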